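# A Sign-Change Proof of Some Comparisons for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vitale's shifted forms of the Sudakov–Fernique inequality, for centered Gaussian processes on a countable set ordered by pairwise distance, are derived from a four-point inequality for the maximum. The proof assumes no earlier comparison theorem and uses no smoothing, differentiation of expectations, or Gaussian integration by parts.

## 1 Introduction

The Sudakov–Fernique inequality says that enlarging the pairwise distances of a centered Gaussian process cannot decrease its expected supremum. Vitale (2000) showed that this remains true when arbitrary constants are added to the variables. This note gives an elementary proof of his result:

**Theorem 1** *Let $\{X_i\}$ and $\{Y_i\}$ be centered Gaussian processes on a nonempty countable set $I$, with*

$$E(X_i-X_j)^2\le E(Y_i-Y_j)^2 \qquad (i,j\in I), \tag{1}$$

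*and let $\{m_i\}$ be any real numbers. Then*

$$E\sup_i\{X_i+m_i\}\le E\sup_i\{Y_i+m_i\}. \tag{2}$$

*Moreover, for every $k\in I$, every real $m$, and every non-decreasing convex $g:\mathbb R\to\mathbb R$,*

$$E\sup_i\{X_i+m_i-X_k,\ m\}\le E\sup_i\{Y_i+m_i-Y_k,\ m\}, \tag{3}$$

$$Eg\Big(\sup_i\{X_i+m_i\}-X_k\Big)\le Eg\Big(\sup_i\{Y_i+m_i\}-Y_k\Big). \tag{4}$$

Here $g(\infty)=\lim_{s\to\infty}g(s)$. Each integrand has an integrable lower bound, so the expectations exist in $(-\infty,\infty]$. The side conditions that Vitale attaches to (4) are not needed.

The case $m_i=0$ of (2) goes back to Sudakov (1971) and Fernique (1975). It is often stated together with

$$Eg\Big(\sup_{i,j}(X_i-X_j)\Big)\le Eg\Big(\sup_{i,j}(Y_i-Y_j)\Big), \tag{5}$$

which holds under (1) for non-decreasing convex $g:[0,\infty)\to\mathbb R$.

Vitale takes the case $m_i=0$ as known and imitates the constants by suprema of Gaussian sequences due to Marcus and Shepp. The simplest self-contained proof of (2) that I know is that of Chatterjee (2005). He smooths the maximum to $\beta^{-1}\log\sum e^{\beta x_i}$, differentiates along the path $\sqrt{1-t}\,X+\sqrt t\,Y$, integrates by parts, and rearranges the resulting Hessian sum to find its sign. Guédon and Souli (2026) review this and other proofs by differentiation.

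The proof below keeps only finitely many points of that path. After one fixed noise vector is added, each point can be compared directly with the next by changing signs in the noise. The only facts used about Gaussian vectors are that they are integrable, that independent sums and linear images remain Gaussian, and that a centered Gaussian law is determined by its covariance. Singular covariances need no separate treatment.

Section 2 proves Theorem 1, and also (5). Section 3 treats the comparisons that hold under additional assumptions on the variances.

## 2 Proofs

Moving two coordinates in opposite directions does at least as much for the maximum, on average, as moving them together. To state this, let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$ and write $\max x=\max_i x_i$.

**Lemma 1** *Let $\xi_{ij}$, $1\le i<j\le N$, be independent centered Gaussian variables, possibly zero, and put*

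$$U=\sum_{i<j}\xi_{ij}(e_i-e_j),\qquad V=\sum_{i<j}\xi_{ij}(e_i+e_j).$$

*Then $E\max(W+V)\le E\max(W+U)$ for every integrable random vector $W$ independent of the family $\{\xi_{ij}\}$.*

**Proof** For $x\in\mathbb R^N$, $t\in\mathbb R$, $u=t(e_i-e_j)$ and $v=t(e_i+e_j)$, we have

$$\max(x+v)+\max(x-v)\le\max(x+u)+\max(x-u). \tag{6}$$

Indeed, by symmetry we may assume $t\ge0$ and $x_i\ge x_j$. The first terms on the two sides are then equal, because $x+v$ and $x+u$ differ only in coordinate $j$, and $x_j\pm t\le x_i+t$. The second terms are ordered, because $x-v\le x-u$ coordinatewise.

Now turn $W+V$ into $W+U$ by replacing $e_i+e_j$ with $e_i-e_j$, one pair at a time. Given $|\xi_{ij}|$ and all the other summands, $\xi_{ij}$ has a fair sign. So by (6), no replacement decreases the expected maximum. ∎

**Proof of (2).** By monotone convergence, we may take $I=\{1,\dots,N\}$. Put $f(x)=\max_i\{x_i+m_i\}$, and for a centered Gaussian vector $Z$ put $d_{ij}(Z)=E(Z_i-Z_j)^2$. These numbers add over independent summands. They also determine $Ef(Z)$, since

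$$Ef(Z)=E\max_i\{Z_i-Z_1+m_i\}$$

and the variables $Z_i-Z_1$ have covariances $(d_{i1}+d_{j1}-d_{ij})/2$.

Take $X$, $Y$ and the $\xi_{ij}$ independent, with

$$4E\xi_{ij}^2=d_{ij}(Y)-d_{ij}(X),$$

which is possible by (1). The coefficient of $\xi_{ij}$ is $2$ in $U_i-U_j$ and $0$ in $V_i-V_j$. Every other $\xi$ has the same coefficient in both, up to sign. Hence $d_{ij}(U)-d_{ij}(V)=4E\xi_{ij}^2$, that is,

$$d_{ij}(X)+d_{ij}(U)=d_{ij}(Y)+d_{ij}(V). \tag{7}$$

Fix $n\ge1$ and let $Z^{(r)}=\sqrt{n-r}\,X+\sqrt r\,Y$ for $r=0,\dots,n$. For $r<n$, (7) shows that $Z^{(r)}+U$ and $Z^{(r+1)}+V$ have the same $d_{ij}$. Together with Lemma 1, applied to $W=Z^{(r+1)}+\sqrt n\,(m_1,\dots,m_N)$, this gives

$$Ef\Big(\frac{Z^{(r)}+U}{\sqrt n}\Big)=Ef\Big(\frac{Z^{(r+1)}+V}{\sqrt n}\Big)\le Ef\Big(\frac{Z^{(r+1)}+U}{\sqrt n}\Big). \tag{8}$$

Chaining these $n$ inequalities yields

$$Ef(X+U/\sqrt n)\le Ef(Y+U/\sqrt n).$$

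Since $f$ is Lipschitz and $U$ does not depend on $n$, letting $n\to\infty$ proves (2). ∎

**Proofs of (3), (4).** These deductions follow Vitale. For (3), replace $m_k$ by $\max\{m_k,m\}$ in (2), and subtract $EX_k=0$ on the left and $EY_k=0$ on the right.

For (4), let $S_X=\sup_i\{X_i+m_i\}-X_k$, and define $S_Y$ likewise. Both are at least $a=m_k$, and (3) says that $E(S_X-t)_+\le E(S_Y-t)_+$ for every real $t$. A non-decreasing convex function on $[a,\infty)$ has the form

$$g(s)=g(a)+\int_{[a,\infty)}(s-t)_+\,\mu(dt),\qquad a\le s\le\infty, \tag{9}$$

where $\mu$ is the non-negative measure for which $\mu[a,t]$ is the right slope of $g$ at $t$. Integrating against $\mu$ and using Tonelli's theorem gives (4). This completes the proof of Theorem 1. ∎

**Proof of (5).** By (9) with $a=0$ and monotone convergence, it suffices to show $Ef(X)\le Ef(Y)$ for finite $I$ and

$$f(x)=(R(x)-c)_+,\qquad R(x)=\max x+\max(-x),\qquad c\ge0.$$

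The proofs of Lemma 1 and (2) need only three properties of $f$: it is Lipschitz, $Ef(Z)$ is determined by the $d_{ij}(Z)$, and (6) holds with $f$ in place of $\max$. The first two are clear here, since $R$ is a Lipschitz function of the coordinate differences.

For the third, again take $t\ge0$ and $x_i\ge x_j$. Adding (6) at $x$ and at $-x$ gives

$$R(x+v)+R(x-v)\le R(x+u)+R(x-u).$$

This settles the case in which $f(x+v)$ and $f(x-v)$ are both positive. If one of them vanishes, use $R(x\pm v)\le R(x+u)$, which holds because coordinates $i$ and $j$ of $x\pm v$ lie in $[x_j-t,\,x_i+t]$. ∎

## 3 The Slepian–Schläfli Comparison and Its Integrated Form

Keep the assumptions of Theorem 1, and write $T_X=\sup_i\{X_i+m_i\}$ and $T_Y=\sup_i\{Y_i+m_i\}$. The remaining results of Vitale (2000) are contained in the following statement.

*If also $EX_i^2\le EY_i^2$ for all $i$, then for every real $m$ and every non-decreasing convex $g:\mathbb R\to\mathbb R$,*

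$$Eg(\max\{T_X,m\})\le Eg(\max\{T_Y,m\})\qquad\text{and}\qquad Eg(T_X)\le Eg(T_Y). \tag{10}$$

The expectations exist in $(-\infty,\infty]$ because $g$ has a non-decreasing affine minorant. As Vitale does, adjoin a new index $0$ with $X_0=Y_0=0$. The variance assumption says that (1) still holds, and (4) with $k=0$ and $m_0=m$ is the first inequality.

For the second, we may assume $Eg(T_Y)<\infty$. The left side of the first inequality is at least $Eg(T_X)$. For $m\le0$, the integrand on its right side lies between $g(T_Y)$ and $\max\{g(T_Y),g(0)\}$. That side therefore tends to $Eg(T_Y)$ as $m\to-\infty$, which proves (10).

The choice $g(s)=(s-t)_+$ gives

$$\int_t^\infty P(T_X>s)\,ds\le\int_t^\infty P(T_Y>s)\,ds.$$

With equal variances, the argument of Section 2 also yields the comparison of Slepian (1962) itself:

*If (1) holds and $EX_i^2=EY_i^2$ for all $i$, then $P(T_X>t)\le P(T_Y>t)$ for every real $t$.*

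It suffices to take $I$ finite. Since $EU_i^2=EV_i^2$, the vectors $Z^{(r)}+U$ and $Z^{(r+1)}+V$ now have the same variances as well as the same $d_{ij}$, and hence the same law. Also, (6) was proved term by term, so it holds for $f(x)=h(\max_i\{x_i+m_i\})$ whenever $h$ is non-decreasing. For non-decreasing Lipschitz $h$ we thus have (8), and so $Eh(T_X)\le Eh(T_Y)$. Take $h(s)=\min\{1,\lambda(s-t)_+\}$ and let $\lambda\to\infty$.

## 4 Acknowledgment

The inequalities are known, and the contribution here is the proof of (2) through (7) and (8). I do not know of an earlier appearance of that argument, but its ingredients have precedents. Inequality (6) is an instance of the submodularity of the maximum, and four-point transfers of this kind underlie the supermodular order (Tchen, 1980; Meyer and Strulovici, 2010). Normal vectors have been compared one pair of coordinates at a time before; see, for example, Müller and Scarsini (2000). Removing a common summand by iterating and rescaling is the device of Rådström's (1952) cancellation lemma for convex sets. For random variables, comparison after adding a common independent summand is studied under the name of catalysis (Aubrun and Nechita, 2009; Fritz, 2024).
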